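# On the number of learner calls needed to optimize abstaining classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract** Abstaining classifiers are often assembled from ordinary ones. When two components are nested, ROC analysis selects each of them separately and optimally. We determine how hard the selection is in general, counting the calls to an exact base learner that are needed to come within $\varepsilon$ of the best combination. We treat every deterministic rule that combines a fixed number of finite-valued classifiers and can abstain, for any number of classes. We assume that the cost of an error depends only on the true class, and that abstention has positive cost but is sometimes strictly best. For base classes of size $N$ there are exactly three worst-case behaviors. A rule that reads one classifier needs at most one call. The rule that predicts one of two classes when two classifiers agree needs $\Theta(\min\{N,\varepsilon^{-2}\})$ calls, provided that on both classes an abstention costs at most half of an error. Every other case needs $\Theta(N)$ calls, even if the output may have any form. For two binary classifiers in the middle case, we also find the dependence on the VC dimension up to a factor $\sqrt{\log(1/\varepsilon)}$. For the same pair in the two-class bounded models, exhaustive search can be avoided exactly when the two errors cost the same.

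**Keywords** Abstaining classifiers · ROC analysis · Cost-sensitive classification · Agnostic learning · Oracle complexity

## 1 Introduction

A classifier that may answer "?" can pass difficult instances to a human expert (Chow 1970). Most learning algorithms do not offer this option, so it is natural to obtain it by combining several of their outputs into a metaclassifier. The question is how to choose the components.

Pietraszek (2007), extending Tortorella (2000), answered this question for two binary classifiers that are *nested*, meaning that every instance called positive by the first is also called positive by the second. His metaclassifier abstains where the two disagree. Nesting splits its cost into one term per component, and both components can then be read off the ROC convex hull. He left open what to do for classifiers that are not nested, such as rule sets or thresholded scores from different rankers, and for more than two classes.

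Without nesting, ROC points no longer determine the cost. Suppose that two detectors each raise an alarm on half of the attacks and on half of the harmless events. Both lie on the ROC diagonal. Yet they may agree on every attack and disagree on every harmless event, in which case the pair is informative. Such a pair can always be found by inspecting all classifiers, but a base class is usually far too large for that. We would like to use the base learner instead, on suitably reweighted data.

We determine when this is possible and what it costs. Our model gives access to an exact learner for single classifiers and counts the calls to it. The goal is to match the best combination within $\varepsilon$, with an output of any form. Under the cost assumptions of Sect. 2, the contribution is threefold.

First, we classify all deterministic abstaining rules. Among those that depend on more than one component, *only the agreement rule of two classifiers on two classes* can be optimized without retrieving a constant fraction of the base class in the worst case. Even this rule requires each abstention to cost at most half of the corresponding error. Thus Pietraszek's construction survives the loss of nesting, but it has no such extension to three components or to three predicted classes.

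Second, we find the price of losing nesting. The number of calls rises from two to $\Theta(\varepsilon^{-2})$. For binary base classes of VC dimension $d\ge3$, it is $\min\{\varepsilon^{-2},2^{d/2}/\varepsilon\}$ up to a factor $O(\sqrt{\log(1/\varepsilon)})$. For large $d$ and small $\varepsilon$, reaching the second term requires $\varepsilon^{-2^{\Theta(d)}}$ examples.

Third, for two classes, we find the best approximation factor when an abstention is too expensive, and we settle when exhaustive search can be avoided in the bounded-abstention and bounded-improvement models.

Section 2 fixes the notation and Sect. 3 states the main theorem, which Sect. 4 proves. Section 5 treats VC classes and Sect. 6 the bounded models. Section 7 discusses related work, and Sect. 8 concludes.

## 2 Background and notation

There are $K\ge2$ classes, and a *decision* is a class or "?". On an instance of class $y$, decision $a$ costs

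$$c(y,a)=\begin{cases}0&a=y,\\ \rho_yc_y&a=?,\\ c_y&\text{otherwise,}\end{cases}$$

where $0<c_y\le1$ and $0<\rho_y<1$. For $K=2$ this is the usual $2\times3$ cost matrix, with $\rho_1=c_{13}/c_{12}$ and $\rho_2=c_{23}/c_{21}$. We assume

$$\sum_y(1-\rho_y)>1.\tag{1}$$

If (1) fails, a random guess that names each class $y$ with probability at least $1-\rho_y$ is as good as abstaining. For $K=2$, (1) is the strict form of condition (8) of Pietraszek (2007).

Let $\pi^\circ$ be the class distribution with $\pi^\circ_y\propto1/c_y$. By (1), abstaining is strictly cheaper under $\pi^\circ$ than predicting any class. We denote the gap by $\kappa\in(0,1]$.

A *base class* $\mathcal H$ is an indexed family of functions from an instance space $X$ to a fixed finite set $Z$. Elements of $Z$ may be binary labels, classes or score levels. We take $X$ and $\mathcal H$ finite, but arbitrarily large, to avoid questions of measurability.

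A *rule* is a map $g$ from $Z^r$ to decisions that takes the value "?" somewhere. For a distribution of labeled instances, $rc(f)$ is the expected cost of a possibly randomized classifier $f$, and

$$\mathrm{opt}=\min_{h_1,\dots,h_r\in\mathcal H}rc\big(g(h_1,\dots,h_r)\big).$$

### 2.1 Calls to the base learner

A *procedure* receives $n$ independent labeled examples $(x_e,y_e)$ and accesses $\mathcal H$ only through *calls*. In a call it submits a criterion, which is any real-valued function of the index and the table of values of a single classifier. It receives the index and the table of the minimizer. Ties are broken by a fixed order of the indices.

A call can therefore find the vertex of an ROC convex hull with a given slope, maximize the area under an ROC curve, or find the best partner for classifiers already retrieved. It can also look up a classifier by its index. A call is *cost-sensitive* if its criterion has the form $\sum_ew_e(h(x_e))$. Our lower bounds allow all calls. Apart from exhaustive search, our algorithms use only cost-sensitive ones.

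Procedures may be adaptive and randomized, may compute without limit, and may output any classifier. The sample size may depend on the accuracy and on the given bound on the size or VC dimension of $\mathcal H$, but not on $X$.

## 3 Optimal abstaining metaclassifier

Our task is the following.

> **Given** a rule $g$, a cost matrix, labeled examples and calls to a learner for $\mathcal H$.
>
> **Find** a classifier $f$ such that $rc(f)\le\mathrm{opt}+\varepsilon$ with probability at least $2/3$.

Let $Q_g(\varepsilon,N)$ be the least number of calls that suffices for all distributions and all base classes of size at most $N$.

We call $g$ an *agreement rule* on the classes $y\ne j$ if, after reordering its arguments, there are surjections $\phi_1,\phi_2:Z\to\{y,j\}$ with

$$g(z)=\begin{cases}\phi_1(z_1)&\phi_1(z_1)=\phi_2(z_2),\\ ?&\text{otherwise.}\end{cases}\tag{2}$$

**Theorem 1** *Fix a rule $g$ and a cost matrix as in Sect. 2. For all sufficiently small $\varepsilon$ and all $N\ge r$, the following hold, with constants depending only on $g$ and the costs.*

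*(a) If $g$ depends on at most one argument, then $Q_g(\varepsilon,N)\le1$.*

*(b) If $g$ is an agreement rule on classes $y,j$ with $\rho_y,\rho_j\le1/2$, then $Q_g(\varepsilon,N)=\Theta(\min\{N,\varepsilon^{-2}\})$.*

*(c) In every other case, $Q_g(\varepsilon,N)=\Theta(N)$.*

Case (c) includes the unanimous vote of three or more classifiers. For $K\ge3$, it includes abstaining when two $K$-class classifiers disagree, and the one-versus-rest rule that abstains unless exactly one classifier fires.

The theorem also says how to complete Pietraszek's rule, which is undefined where nesting is violated. Abstaining there gives (2), whereas predicting either class gives a rule in case (c).

Part (a) follows by minimizing the empirical cost in one call. The upper bound $N$ follows by looking up all classifiers. The next section proves the rest.

## 4 Cost-based model

### 4.1 The algorithm for the agreement rule

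Name the two classes in (2) as 1 and 2, and code them as $+1$ and $-1$. Let

$$\mathcal S=\{(\phi_1\circ h_1+\phi_2\circ h_2)/2:\ h_1,h_2\in\mathcal H\}.$$

We read a score $s\in[-1,1]$ as the randomized decision that predicts the class $\operatorname{sign}s$ with probability $|s|$ and otherwise abstains. For members of $\mathcal S$ this is the rule (2).

The resulting cost $\ell_y(s)$ on class $y$ is linear on $[-1,0]$ and on $[0,1]$. It is convex exactly when $2c(y,?)\le c(y,1)+c(y,2)$. For $y\in\{1,2\}$ this means $\rho_y\le1/2$, and for other classes it always holds. In case (b), therefore,

$$\ell_y(s)=c(y,?)+\max_{w\in I_y}ws,\qquad I_y=[\,c(y,?)-c(y,2),\ c(y,1)-c(y,?)\,]\subseteq[-1,1].\tag{3}$$

For fixed weights $w$, the cost splits into one term per component, as it does under nesting. It remains to find the weights.

**Algorithm 1** Start with any $w_1(e)\in I_{y_e}$ for each example $e$. For $t=1,\dots,T$:

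1. With two calls, find $s_t\in\mathcal S$ minimizing $\sum_ew_t(e)s(x_e)$.
2. Let $w_{t+1}(e)$ be the point of $I_{y_e}$ nearest to $w_t(e)+2s_t(x_e)/\sqrt T$.

Return $\bar s=\frac1T\sum_ts_t$.

**Theorem 2** *In case (b), let $d\ge1$ bound the VC dimensions of $\phi_1\circ\mathcal H$ and $\phi_2\circ\mathcal H$. Then $O(\varepsilon^{-2})$ cost-sensitive calls and $O(d\varepsilon^{-2})$ examples suffice. The output can be taken to be one scoring classifier with two thresholds.*

*Proof* Put $\eta=2/\sqrt T$, fix an example, and omit it from the notation. For $w\in I_y$, projection gives

$$(w_{t+1}-w)^2\le(w_t-w)^2-2\eta(w-w_t)s_t+\eta^2.$$

Summing yields $\sum_t(w-w_t)s_t\le2/\eta+\eta T/2=2\sqrt T$. Write $\hat E$ for the sample mean. By (3) and the choice of $s_t$, every $s\in\mathcal S$ satisfies

$$\hat E\ell_y(\bar s)\le\hat Ec(y,?)+\frac1T\sum_t\hat E[w_ts_t]+\frac2{\sqrt T}\le\hat E\ell_y(s)+\frac2{\sqrt T}.$$

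A binary class of VC dimension $d$ has Rademacher complexity $O(\sqrt{d/n})$. This bound is preserved by averages, convex hulls and 1-Lipschitz losses (Bartlett and Mendelson 2002). Hence, with probability at least $0.9$, empirical and true costs differ by $O(\sqrt{d/n})$ throughout the convex hull of $\mathcal S$. This proves the bound for the randomized classifier $\bar s$.

Finally, consider the classifier that predicts $\operatorname{sign}\bar s$ when $|\bar s|>\tau$ and otherwise abstains. Its cost, averaged over $\tau\in[0,1]$, is $rc(\bar s)$. Thresholds form a class of VC dimension one, so $O(\varepsilon^{-2})$ fresh examples select a $\tau$ within $\varepsilon/2$ of the best with probability at least $0.9$. □

### 4.2 Hiding the optimal classifiers

All our lower bounds hide one good combination among classifiers that individually look the same as its components.

A *template* is a finitely supported distribution of a triple $(u,y,z)$. Here $u$ is a hidden type that determines the class $y$, and $z\in Z^r$. A *decoy* for position $i$ is a draw from the conditional law of $z_i$ given $u$, conditionally independent of everything else. Let $\beta_m$ be the least expected cost of a decision based on $m$ decoys for each position. Fix $z^\circ$ with $g(z^\circ)=?$.

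Given integers $M,m\ge1$, we build a random problem.

- Split $X$ into $M$ blocks of equal size. Draw $(u(x),y(x),z(x))$ from the template, independently for each $x$. Examples are uniform on $X$ and labeled by $y(x)$.
- For $i\le r$, $b\le M$ and $j\le m$, let $h_{i,b,j}$ equal $z^\circ_i$ outside block $b$. Inside block $b$, its values are independent decoys for position $i$.
- Draw $J=(b,j)$ uniformly. For this index only, set $h_{i,J}(x)=z_i(x)$ inside the block. We call these $r$ classifiers *planted*.

The base class has $rMm$ members.

**Lemma 3** *Let the costs lie in $[0,1]$. Suppose a procedure uses $n$ examples and $Q\le Mm/(10r)$ calls. Put $\xi=n/|X|+6/\sqrt{|X|}$. With probability at least $4/5$ over the problem and the run, its output $f$ satisfies*

$$rc(f)\ge\beta_m-\xi,\qquad\text{while}\qquad\mathrm{opt}\le\tfrac1ME\,c(y,g(z))+\big(1-\tfrac1M\big)E\,c(y,?)+\xi.$$

*Proof* We compare several runs with the same sample and coins. In run $0$, the planted classifiers are deleted. In run $i$, for $1\le i\le r$, the classifier $h_{i,J}$ is kept and the other planted classifiers are redrawn with fresh decoys.

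Given the types, the base class of run $i$ has the same law for every value of $J$. Thus this run is independent of $J$, and it retrieves a classifier with index $J$ with probability at most $Q/(Mm)$. If it retrieves none, induction over the calls shows that it coincides with run $0$, and that $h_{i,J}$ loses to the winner of every call.

With probability at least $1-rQ/(Mm)\ge9/10$, this happens for all $i$. No planted classifier then wins a call of the real run, which also coincides with run $0$.

Let $f_0$ be the output of run $0$. It is determined by $J$, the decoys, the sample and the coins. Condition on these. The labels of unsampled instances are independent, and each follows its posterior given the decoys at that instance. Let $b(x)$ be the least posterior expected cost given the decoys at $x$. Then the conditional mean of the contribution of unsampled instances to $rc(f_0)$ is at least

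$$\frac1{|X|}\sum_xb(x)-\frac n{|X|}.$$

Given $J$ alone, the variables $b(x)$ are independent, and each has mean at least $\beta_m$.

By Chebyshev's inequality, an average of $|X|$ independent variables in $[0,1]$ deviates from its mean by more than $3/\sqrt{|X|}$ with probability at most $1/36$. Apply this to the contribution above, to the average of $b(x)$, and to the cost of the planted combination given $J$. The total failure probability is at most $1/10+3/36<1/5$. □

We may choose $X$ after $n$, so $\xi$ can be made arbitrarily small. If the two bounds differ by more than $\varepsilon$, averaging gives a fixed problem on which the procedure fails.

### 4.3 Optimality of the algorithm

We need a template in which the planted pair saves order $1/\sqrt q$ over abstaining, while $2q$ decoys save nothing. Giving each decoy an advantage of $1/\sqrt q$ does not suffice, since a lopsided vote of the decoys would then be reliable. We add a rare kind of instance that produces even more lopsided votes and on which it is best to abstain.

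**Lemma 4** *Let $g$ be an agreement rule. There is $\gamma>0$, depending only on the costs, such that for each real $q\ge1$ some template $\mu_q$ has the following properties.*

*(i) After observing at most $2q$ decoys for positions 1 and 2, abstaining is optimal whatever their values. All other positions are constant.*

*(ii) $E\,c(y,g(z))\le E\,c(y,?)-\gamma/\sqrt q$.*

*Proof* Use the coding of Sect. 4.1, with one fixed element of $Z$ for each coded value in each position. Put

$$\theta=\frac1{2\sqrt q},\qquad\eta=\frac{\kappa^2c(1,?)}4.$$

There are three kinds of instances, $t=0,1,2$, with probabilities proportional to $1$, $\eta$ and $(\eta/\kappa)^2$. Kind 1 has class 1. Kinds 0 and 2 have class distribution $\pi^\circ$. The type consists of the kind and the class.

Given kind $t$, and independently of the class, the coded pair is $(+1,+1)$ with probability $\tanh t\theta$. Otherwise it is $(+1,-1)$ or $(-1,+1)$, with equal probability.

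Each decoy has mean $\tanh t\theta$. A sequence of $a\le2q$ decoys with sum $\Sigma$ therefore has likelihood $L_t=e^{t\theta\Sigma}/(2\cosh t\theta)^a$, and

$$\frac{L_1^2}{L_0L_2}=(1+\tanh^2\theta)^a\le e^{2q\theta^2}<4.$$

By the inequality of arithmetic and geometric means,

$$\eta L_1\le2\eta\sqrt{L_0L_2}\le\kappa\big(L_0+(\eta/\kappa)^2L_2\big).\tag{4}$$

Predicting any class instead of abstaining saves at most $1$ on kind 1. It loses at least $\kappa$ in expectation on kinds 0 and 2. Thus (4) proves (i).

The pair predicts class 1 with probability $\tanh t\theta$ and otherwise abstains. Before normalizing the three weights, its saving is at least

$$\eta\,c(1,?)\tanh\theta-(\eta/\kappa)^2\tanh2\theta\ \ge\ \tfrac12\eta\,c(1,?)\tanh\theta,$$

because $\tanh2\theta\le2\tanh\theta$. The weights sum to at most $3$, and $\tanh\theta\ge\theta/2$. This gives (ii) with $\gamma=\eta\,c(1,?)/24$. □

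Take $q=m$, so that $\beta_m=E\,c(y,?)$. Lemmas 3 and 4 show that

$$M\sqrt m\le\frac\gamma{2\varepsilon}\quad\Longrightarrow\quad\text{more than }\frac{Mm}{10r}\text{ calls are needed.}\tag{5}$$

Choose $M=1$ and $m=\min\{\lfloor N/r\rfloor,\lfloor(\gamma/2\varepsilon)^2\rfloor\}$. Together with Theorem 2, this proves Theorem 1(b).

### 4.4 All other rules

Say that $g$ has *synergy* if there is a distribution of $(y,z)$ under which each $z_i$ is independent of $y$, and yet

$$E\,c(y,g(z))<\min_aE\,c(y,a).$$

In ROC terms, the rule beats every constant decision although all its components lie on the diagonal.

Use such a distribution as a template, with $u=y$, $M=1$ and $m=\lfloor N/r\rfloor$. The decoys are jointly independent of the class, so $\beta_m=\min_aE\,c(y,a)$. Lemma 3 gives $Q_g(\varepsilon,N)=\Omega(N)$ for every $\varepsilon$ smaller than the gap. The next theorem therefore completes the proof of Theorem 1.

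**Theorem 5** *Under the assumptions of Sect. 2, a rule without synergy falls under case (a) or case (b) of Theorem 1.*

*Proof* Write $S_a=g^{-1}(a)$. We first derive an inequality and then use it to determine these sets.

*Step 1: an inequality.* Fix a class $y$. Put $\nu_l=1$ for $l\ne y$, and

$$\nu_y=\frac1{\rho_y}\sum_{l\ne y}(1-\rho_l).$$

By (1), $\nu_y>1$. Give class $l$ probability proportional to $\nu_l/c_l$, and let $P_l$ be the law of $z$ in that class. The expected cost is a decreasing affine function of the reward

$$\sum_l\nu_l\big[P_l(S_l)+(1-\rho_l)P_l(S_?)\big].$$

The constant decisions $y$ and "?" both earn $\nu_y$, and every other constant earns $1$.

Let $P$ be supported on $S_y\cup S_?$. Taking $P_l=P$ for all $l$ earns exactly $\nu_y$. Now change $P_j$, for one class $j\ne y$, to a law $P'$ with the same one-dimensional marginals. Each $z_i$ remains independent of the class, so the reward cannot increase. Hence

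$$P'(S_j)+(1-\rho_j)P'(S_?)\le(1-\rho_j)P(S_?)\qquad\text{for all }j\ne y.\tag{6}$$

*Step 2: exchanging coordinates.* Suppose $a',b'\in Z^r$ arise from $a,b$ by exchanging some coordinates. The uniform laws on the two pairs have the same marginals.

If $a,b\in S_y$, then (6) gives $a',b'\in S_y$. Thus a nonempty $S_y$ is a product set $Z_{y,1}\times\dots\times Z_{y,r}$. We say that $z$ *misses $S_y$ in coordinate $i$* if $z_i\notin Z_{y,i}$.

If $a\in S_y$ and $b\in S_?$, the right side of (6) is $(1-\rho_j)/2<1/2$. So neither $a'$ nor $b'$ lies in any $S_j$ with $j\ne y$, and at most one lies in $S_?$. They cannot both lie in $S_y$, since then $b$ would. Hence one lies in $S_y$ and the other in $S_?$. For nonempty $S_y$, this has two consequences.

**(A)** *Every $b\in S_?$ misses $S_y$ in exactly one coordinate.* If it missed in two, exchanging just one of them with a point of $S_y$ would leave both points outside $S_y$.

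**(B)** *If that coordinate is $i$, then every $b'$ with $b'_i=b_i$ and $b'_l\in Z_{y,l}$ for all $l\ne i$ lies in $S_?$.* To see this, exchange coordinate $i$ between $b$ and a point of $S_y$ that agrees with $b'$ elsewhere.

*Step 3: the form of the rule.* Call $y$ *used* if $S_y\ne\emptyset$. If no class is used, $g$ is constant. Otherwise fix $b\in S_?$, and for each used $y$ let $i(y)$ be the coordinate given by (A).

Suppose first that all $i(y)$ are equal, say to $1$. Then every $z$ with $z_1=b_1$ lies in $S_?$. By (A), $Z_{y,l}=Z$ for all used $y$ and all $l\ne1$. So $g$ depends only on $z_1$, which is case (a).

For the remaining case we use the following fact about used classes $y$ and $l$.

**(C)** *If $i(l)\ne i(y)$, then $Z_{y,i(y)}$ and $Z_{l,i(y)}$ are disjoint.* Otherwise, replace coordinate $i(y)$ of $b$ by a common element. The resulting point lies in $S_y$. By (B) applied to $l$, it also lies in $S_?$, a contradiction.

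Now suppose that $i(y)=1$ and $i(j)=2$, and let

$$R=\{z:\ z_1\in Z_{y,1},\ z_2\in Z_{j,2}\}.$$

Let $l$ be any used class. By (C), the points of $R$ miss $S_l$ in coordinate 1 if $i(l)\ne1$, and in coordinate 2 if $i(l)\ne2$. Hence $R\subseteq S_?$, and (A) forces $i(l)\in\{1,2\}$.

If $i(l)=1$, the points of $R$ miss $S_l$ in coordinate 2 only. So $Z_{y,1}\subseteq Z_{l,1}$, and $S_l$ places no restriction on coordinates $3,\dots,r$. Moving the first coordinate of $b$ into $Z_{y,1}$ gives a point of $S_y\cap S_l$, so $l=y$. The case $i(l)=2$ is symmetric and gives $l=j$. Thus only $y$ and $j$ are used, and $g$ depends only on $z_1$ and $z_2$.

By (C), $Z_{y,1}$ and $Z_{j,1}$ are disjoint. They also cover $Z$. Indeed, a point with $z_1$ in neither set and $z_2\in Z_{j,2}$ would lie in $S_?$ and miss $S_y$ in two coordinates. By symmetry, $Z_{y,2}$ and $Z_{j,2}$ partition $Z$ as well. So $g$ is an agreement rule.

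*Step 4: the costs.* Let $P'$ be uniform on one point of $S_y$ and one point of $S_j$. Exchanging their first coordinates gives two points of $S_?$, and we let $P$ be uniform on those. Then (6) reads $1/2\le1-\rho_j$. By symmetry, $\rho_y\le1/2$ too. □

### 4.5 Expensive abstentions

For two classes, (1) allows one of the ratios $\rho_y$ to exceed $1/2$. The best pair can then be approximated, and the best factor is explicit.

**Theorem 6** *Let $K=2$, let $g$ be an agreement rule, and let $\rho_1>1/2$. Put*

$$\alpha=\frac{2\rho_1}{1+\rho_2(2\rho_1-1)}\in(1,2).$$

*Cost $\alpha\cdot\mathrm{opt}+\varepsilon$ is attainable with $O(\varepsilon^{-2})$ calls. For each $\alpha'\in[1,\alpha)$ and all sufficiently small $\varepsilon$, cost $\alpha'\cdot\mathrm{opt}+\varepsilon$ requires $\Omega(N)$ calls.*

*Proof* By (1), $\rho_2<1/2$. Apply Theorem 2 with $\rho_1$ lowered to $1/2$, which does not increase the optimum. Keep each abstention of the output with probability $p=\alpha/(2\rho_1)<1$, and otherwise predict class 1.

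In the true matrix this decision costs $p\rho_1c_1=\alpha c_1/2$ on class 1. On class 2 it costs $(p\rho_2+1-p)c_2=\alpha\rho_2c_2$. So the true cost is at most $\alpha$ times the modified cost, which proves the upper bound.

For the lower bound, give the classes probabilities proportional to $(1-\rho_2)/c_1$ and $\rho_1/c_2$. Let the first coded value be a fair sign. Let the second equal it on class 1 and be its opposite on class 2. Each is independent of the class.

Up to a common factor, the pair costs $(1-\rho_2)/2+\rho_1\rho_2$. The constant decisions $1$, $2$ and "?" cost $\rho_1$, $1-\rho_2$ and $\rho_1$. The least of these is $\rho_1$, which is $\alpha$ times the cost of the pair. Apply Lemma 3 with $M=1$ and $m=\lfloor N/r\rfloor$. □

## 5 Base classes of bounded VC dimension

The classes behind Theorem 1(b) have VC dimension that may grow as $\varepsilon$ decreases. We now keep the dimension bounded. In this section the base classifiers are binary, $g$ is the agreement rule of two of them, and the costs are as in case (b).

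### 5.1 The number of calls

**Theorem 7** *For $d\ge3$ and sufficiently small $\varepsilon$, the number of calls needed for all classes of VC dimension at most $d$ is*

$$\Omega\Big(\min\Big\{\frac1{\varepsilon^2},\frac{2^{d/2}}\varepsilon\Big\}\Big)\qquad\text{and}\qquad O\Big(\min\Big\{\frac1{\varepsilon^2},\frac{2^{d/2}\sqrt{\log(1/\varepsilon)}}\varepsilon\Big\}\Big).$$

*The constants depend only on the cost matrix. The upper bound uses cost-sensitive calls and $\varepsilon^{-O(2^d)}$ examples.*

*Proof* For the lower bound, use (5) with

$$m=\min\{2^{d-3},\lfloor(\gamma/2\varepsilon)^2\rfloor\},\qquad M=\lfloor\gamma/(2\varepsilon\sqrt m)\rfloor.$$

Then $Mm\ge\gamma\sqrt m/(4\varepsilon)$. Every classifier is constant outside its block, so the pattern $+,+,-,-$ cannot occur on four points from different blocks. A shattered set therefore meets at most three blocks. On such a set there are at most $6m+2\le2^d$ patterns, so the VC dimension is at most $d$.

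For the upper bound, Theorem 2 lets us assume $2^d\le\varepsilon^{-2}$. We proceed in rounds of two calls. Let $\mathcal P_t$ be the partition of $X$ generated by the classifiers retrieved in the first $t$ rounds. Let $p_t(x)$ be the vector of empirical class frequencies in the cell of $x$.

In each cell that contains examples, choose $\sigma\in\{-1,0,1\}$ minimizing $\sum_yp_{t,y}\ell_y(\sigma)$. Abstain in the other cells. Let $L_t$ be the empirical cost of this classifier. It is nonincreasing in $t$.

The chosen $\sigma$ is also a minimizer over $[-1,1]$. By convex optimality, there are subgradients $w_y\in I_y$ of $\ell_y$ at $\sigma$, depending on the cell, whose mean $\bar w=\sum_yp_{t,y}w_y$ satisfies $\bar w(s-\sigma)\ge0$ for all $s\in[-1,1]$. Give each example the weight $w$ of its cell and class. The next round finds $s_{t+1}\in\mathcal S$ minimizing $\hat E[ws]$. For every $s\in\mathcal S$,

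$$\hat E\ell_y(s)-L_t\ \ge\ \hat E[w(s-\sigma)]\ \ge\ \hat E[w(s_{t+1}-\sigma)]\ \ge\ \hat E[(w-\bar w)(s_{t+1}-\sigma)].$$

Conditioning on $\mathcal P_{t+1}$ replaces $w-\bar w$ by $\sum_yw_y(p_{t+1,y}-p_{t,y})$. This has mean zero given $\mathcal P_t$, so we may also replace $\sigma$ by $\hat E[s_{t+1}\mid\mathcal P_t]$. The Cauchy–Schwarz inequality gives

$$L_t-\hat E\ell_y(s)\le\sqrt{K\Delta_tv_t},\qquad\Delta_t=\hat E\|p_{t+1}-p_t\|_2^2,\quad v_t=\hat E\operatorname{Var}(s_{t+1}\mid\mathcal P_t).\tag{7}$$

The vectors $p_t$ form a martingale in the simplex, so $\sum_t\Delta_t\le1$.

The variance of a random sign is at most its entropy in bits, and $s_{t+1}$ is the average of two signs determined by $\mathcal P_{t+1}$. Thus $v_t$ is at most the increase in empirical entropy from $\mathcal P_t$ to $\mathcal P_{t+1}$.

The dual VC dimension is less than $2^{d+1}$ (Assouad 1983). By Sauer's lemma (Sauer 1972), any $2T$ classifiers generate at most $C=(2T+1)^{2^{d+1}}$ cells. Hence $\sum_{t<T}v_t\le\log_2C$. Summing (7) and applying Cauchy–Schwarz again,

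$$L_T-\min_{s\in\mathcal S}\hat E\ell_y(s)\le\frac{\sqrt{K2^{d+1}\log_2(2T+1)}}T.$$

This is at most $\varepsilon/2$ for some $T=O(2^{d/2}\varepsilon^{-1}\sqrt{\log(1/\varepsilon)})$.

The possible outputs, together with $\mathcal S$, realize at most $(n+1)^{2Td}3^C$ patterns on any $n$ points. By the growth-function bound for uniform convergence, $n=\varepsilon^{-O(2^d)}$ examples make all their empirical costs accurate within $\varepsilon/4$ with probability at least $2/3$. □

### 5.2 Saving calls requires large samples

The sample size in Theorem 7 is doubly exponential in $d$. This is unavoidable for any procedure that improves substantially on the exponent of Algorithm 1.

**Theorem 8** *For every $\delta\in(0,1)$ there is $d_0$ such that the following holds for each $d\ge d_0$ and all sufficiently small $\varepsilon$, depending on $d$, $\delta$ and the costs. A procedure for classes of VC dimension at most $d$ that uses at most $\varepsilon^{-2^{d/2}}$ examples needs more than $\varepsilon^{-2+\delta}$ calls.*

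*Proof* Put

$$m=20\lceil\varepsilon^{\delta-2}\rceil,\qquad p=m^{-\delta/2},\qquad q=2mp,\qquad M=1,\qquad|X|=\lceil\varepsilon^{-2^{d/2}-3}\rceil.$$

Modify $\mu_q$ by replacing $z$ with $z^\circ$ with probability $1-p$, independently of everything else. A decoy is now *active* with probability $p$, in which case it is a decoy of $\mu_q$. Otherwise it takes its default value $z_i^\circ$.

Revealing which decoys are active can only lower the optimal cost. By the Chernoff bound, more than $2q$ of the $2m$ decoys are active with probability at most $e^{-q/3}=o(\varepsilon)$. Lemma 4(i) therefore gives $\beta_m\ge E\,c(y,?)-o(\varepsilon)$.

The planted pair saves at least $p\gamma/\sqrt q=\Theta(\varepsilon^{1-\delta^2/4})$, and $\xi=o(\varepsilon)$. By Lemma 3, a procedure with at most $m/20$ calls fails with probability at least $4/5$.

It remains to bound the VC dimension. Let $v=d+1\ge16/\delta$. Call a pattern on $v$ points balanced if each sign occurs at least $v/4$ times. By Chebyshev's inequality, at least $2^{v-1}$ patterns are balanced. Shattering thus requires $2^{v-2}$ balanced patterns to be realized by distinct classifiers that are not planted.

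To realize a given balanced pattern, a classifier must be active at $v/4$ or more specified points. This has probability at most $p^{v/4}\le m^{-2}$, independently for different classifiers. So some set of $v$ points is shattered with probability at most

$$|X|^v\,2^{2^v}\,(2/m)^{2^{v-2}}.$$

Since $m\ge1/\varepsilon$, this tends to zero with $\varepsilon$ once $(d+1)(2^{d/2}+3)<2^{d-1}$. Averaging gives a class of VC dimension at most $d$ on which the procedure fails with probability above $1/3$. □

## 6 Bounded models

The bounded models of Pietraszek (2007) put no price on abstention. Let $k(f)$ be the abstention rate and $e(f)$ the expected cost of errors, so that the cost per classified instance is

$$rc_B(f)=\frac{e(f)}{1-k(f)}.$$

The bounded-abstention model minimizes $rc_B$ under a bound on $k$. The bounded-improvement model minimizes $k$ under a bound on $rc_B$.

In this section $K=2$, and a *pair* is the agreement rule of two binary members of $\mathcal H$. The outcome depends only on whether the two errors cost the same.

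### 6.1 Equal error costs

**Theorem 9** *Let $c_1=c_2=1$, and let $\mathcal H$ have VC dimension at most $d$, where $d\ge1$. With $O(\varepsilon^{-3})$ cost-sensitive calls and $O(d\varepsilon^{-2})$ examples, one can produce a list of $O(1/\varepsilon)$ classifiers that has the following property with probability at least $2/3$. For every pair $\mathcal A$, some mixture $f$ of the list, with some abstentions replaced by coin flips, satisfies*

$$k(f)\le k(\mathcal A),\qquad e(f)\le e(\mathcal A)+\varepsilon.$$

*Proof* Run Algorithm 1 on one sample for each abstention cost $\rho$ in a grid of $[0,1/2]$ with spacing at most $\varepsilon/2$. Its analysis uses only (3), which holds throughout this interval. Both $e$ and $k$ are means of Lipschitz functions of the score, so one uniform convergence event covers all runs. With accuracy $\varepsilon/2$ in each run, for every pair $\mathcal A$ and every $\rho\in[0,1/2]$ some listed $f$ satisfies

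$$e(f)-e(\mathcal A)+\rho\big(k(f)-k(\mathcal A)\big)\le\varepsilon.$$

For fixed $\mathcal A$, the minimax theorem gives one mixture that satisfies this for all $\rho\in[0,1/2]$. Equivalently,

$$e(f)+\tfrac12\max\{0,k(f)-k(\mathcal A)\}\le e(\mathcal A)+\varepsilon.$$

Replacing the excess abstentions by fair guesses adds exactly the second term to the error. □

One list thus covers the whole trade-off between abstention and error, and serves both bounded models.

### 6.2 Unequal error costs

**Theorem 10** *Let $c_1\ne c_2$ and $\lambda=c_1c_2/(c_1+c_2)$. For every $k_{\max}\in(0,1)$ there is $\delta>0$ with the following property. For every $\zeta>0$, every $N\ge2$ and every procedure making at most $\lfloor N/2\rfloor/20$ calls, there is a problem with $|\mathcal H|\le N$ in which:*

*(i) some pair $\mathcal A$ has $k(\mathcal A)\le k_{\max}$ and $rc_B(\mathcal A)\le\lambda-2\delta$;*

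*(ii) with probability at least $3/4$, the output $f$ has $k(f)>1-\zeta$ or $rc_B(f)\ge\lambda-\delta$.*

*Proof* Assume $c_1<c_2$. Give class $y$ probability $\pi_y=\lambda/c_y$, so that $\pi_2<1/2$. Let $z_1$ be a fair sign. On class 1, put $z_2=z_1$. On class 2, put $z_2=-z_1$ with probability $k_{\max}$, independently of $z_1$, and $z_2=z_1$ otherwise. Each sign is independent of the class. In this template the pair has

$$k=\pi_2k_{\max}<k_{\max},\qquad rc_B=\lambda\,\frac{1-k_{\max}/2}{1-\pi_2k_{\max}}<\lambda.$$

Write the last value as $\lambda-3\delta$. Build the random problem with $M=1$ and $m=\lfloor N/2\rfloor$. The planted pair satisfies (i) with probability tending to one as $|X|$ grows.

Apply Lemma 3 with abstention priced at $\lambda$. Every constant decision costs $\lambda$, so $\beta_m=\lambda$. With probability at least $4/5$, therefore, $e(f)\ge\lambda(1-k(f))-\xi$. This gives the alternative in (ii) once $\xi\le\delta\zeta$. Averaging fixes the problem. □

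Thus $\Omega(N)$ calls are needed in the bounded-abstention model at every budget in $(0,1)$. They are also needed in the bounded-improvement model with cost bound $\lambda-2\delta$. Both conclusions hold even if the constraint may be slightly violated.

## 7 Related work

The optimal reject rule is due to Chow (1970), and its ROC form to Tortorella (2000) and Pietraszek (2007). Franc et al. (2023) show that the three models share their optimal strategies when all classifiers are available. Charoenphakdee et al. (2021) recover the multi-class optimal rule from optimal cost-sensitive binary classifiers. This is consistent with Theorem 1(c), whose benchmark is the best combination within a restricted class.

The closest earlier reduction is that of Kalai et al. (2012), who build reliable abstaining classifiers from an agnostic learner. Their benchmark is a nested pair. Gangrade et al. (2021) likewise reduce selective classification to one-sided problems. Kalan et al. (2026) give minimax sample bounds for pairs under class-conditional error constraints, optimizing over both components jointly.

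The convexity obtained by placing "?" midway between the labels was used by Bousquet and Zhivotovskiy (2021) to prove fast rates. Combined with the results of Gopalan et al. (2022) on convex losses, it already suggests a polynomial number of calls in case (b). Algorithm 1 is an instance of solving a game by no-regret learning (Freund and Schapire 1996), with the update of Zinkevich (2003). Brukhim et al. (2020) use this scheme for agnostic boosting. We claim no novelty for these tools. Our contribution is the classification of all rules and the sharp call bounds.

Random weak hypotheses go back to the lower bound of Freund (1995) for boosting. There the learner need only return a weak classifier, whereas ours returns an exact optimum for any criterion. Lan (2013) proves $\Omega(\varepsilon^{-2})$ bounds for nonsmooth convex optimization with a linear oracle, for methods that output convex combinations of its answers. Ben-David et al. (2012) prove lower bounds for convex surrogate losses. Our bounds restrict neither the method nor the output, and (5) holds against a benchmark with only two components.

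Synergy is a form of the complementarity of signals studied by Chen and Waggoner (2016). The idea of saving calls by using the whole partition generated by the retrieved classifiers, and of controlling it through the dual VC dimension, is due to Alon et al. (2021) in realizable boosting. Theorem 7 adapts it to our setting.

## 8 Summary and conclusions

Under the cost assumptions of Sect. 2, we have determined the worst-case order of the number of learner calls for every deterministic abstaining rule. Apart from rules that read a single classifier, only the agreement rule of two classifiers avoids exhaustive search, and only when abstentions on its two classes cost at most half of an error. It then needs $\Theta(\varepsilon^{-2})$ calls for large base classes. The output can again be a scoring classifier with two thresholds, so nesting is restored in the end.

The lower bounds concern access through calls, and do not exclude algorithms that exploit the structure of a particular base class. A factor $\sqrt{\log(1/\varepsilon)}$ remains open in Theorem 7, and we do not claim that the number of calls in Theorem 9 is optimal. Randomized rules, and multi-class error costs that depend on the predicted class, are not covered by the classification.
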